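# On the Convergence of Batch and Match Variational Inference: Beyond Gaussian Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch and match (BaM) fits a Gaussian to a target density by matching scores through closed-form updates. Its known convergence guarantee covers Gaussian targets and infinite batches, and its behavior on other targets was left open. We settle this question for strongly log-concave, log-smooth targets, up to the value of a universal constant. If the affine-invariant condition number is below a universal threshold larger than one, then BaM has a unique fixed point. With infinite batches it converges to this point exponentially fast, in every dimension, from every initialization, and for every learning rate. Some bound on the condition number is necessary: we show that BaM on log-concave targets can simulate any leaky recurrent network of logistic units. This gives targets of bounded condition number on which it oscillates forever under every non-summable learning rate schedule, and others with exponentially many fixed points. Under small decaying learning rates, both the convergence and the oscillation hold with high probability for every finite batch size.

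## 1 Introduction

Gaussian variational inference replaces a target density $p\propto e^{-V}$ by a Gaussian $q$. The classical criterion is $\mathrm{KL}(q\|p)$. When $V$ is smooth and strongly convex, this criterion has a unique minimizer, and gradient methods find it for any condition number (Lambert et al., 2022; Diao et al., 2023; Domke et al., 2023).

Score-based methods match $\nabla\log q$ to $\nabla\log p$ instead. Batch and match (Cai et al., 2024), which extends Gaussian score matching (Modi et al., 2023), draws a batch from the current approximation and solves a regularized matching problem exactly. In experiments it often needs far fewer gradient evaluations than methods based on KL. Cai et al. proved exponential convergence for every learning rate when the target is Gaussian and the batch is infinite. They left open the analysis for a larger class of targets and for finite batches.

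Gaussian targets are special, because the target itself solves every matching problem exactly. On other targets the matching problem moves with the iterate, and it is not clear that any fixed objective decreases. To our knowledge, even uniqueness of the fixed point was unknown for log-concave targets.

We first extend the convergence guarantee to all targets whose condition number, in the best affine coordinates, is at most a universal constant $\kappa_0>1$ (Thm. 5). This constant does not depend on the dimension, the initialization or the learning rate. A direct perturbation argument does not give this uniformity, since a mean far from the target makes the covariance nearly singular and the iteration arbitrarily slow. We handle this regime with two coupled energy functions.

We then show that the guarantee cannot extend to all condition numbers. For any leaky recurrent network of logistic units, we construct a strongly log-concave target on which the variances of BaM follow that network (Thm. 6). The learning rate only sets the leak of the network. A network with a rotating field therefore defeats every schedule at once (Thm. 7), and a bistable network gives exponentially many fixed points (Cor. 8). These targets lie in the class on which KL minimization is guaranteed to converge.

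## 2 Preliminaries

We identify $q=\mathcal N(\mu,\Sigma)$ with $\theta=(\mu,\Sigma)$ and write $\Theta$ for the set of such pairs with $\Sigma\succ0$. A superscript $+$ denotes the value after one update. Further notation is given in App. I.

**Definition 1 (Condition Number).** A target $p\propto e^{-V}$ with $V\in C^2(\mathbb R^d)$ has condition number at most $\kappa$ if some $H_0\succ0$ satisfies $H_0\preceq\nabla^2V(x)\preceq\kappa H_0$ for all $x$.

The case $\kappa=1$ consists of all Gaussians, regardless of their covariance. For a learning rate $\lambda>0$, set
$$\beta=\frac{\lambda}{1+\lambda},\qquad \eta=\frac{2\lambda}{1+2\lambda}=\frac{2\beta}{1+\beta}.$$

**Definition 2 (Batch and Match, Cai et al., 2024).** Draw $x_1,\dots,x_B$ independently from $\mathcal N(\mu,\Sigma)$. Let $\bar x,\hat\Sigma$ be their empirical mean and covariance, normalized by $1/B$. Let $\hat g,\hat\Gamma$ be those of the gradients $\nabla V(x_b)$. The update is the unique solution with $\Sigma^+\succ0$ of
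$$\begin{aligned}\Sigma^+(\lambda\hat\Gamma+\beta\hat g\hat g^T)\Sigma^++\Sigma^+&=\Sigma+\lambda\hat\Sigma+\beta(\bar x-\mu)(\bar x-\mu)^T,\\ \mu^+&=\mu+\beta(\bar x-\mu-\Sigma^+\hat g).\end{aligned}\tag{1}$$

This update commutes with affine changes of coordinates. For $B=\infty$, the empirical moments are replaced by their population values. Write
$$g=\mathbb E_q\nabla V,\qquad \Gamma=\mathrm{Cov}_q(\nabla V),\qquad H=\mathbb E_q\nabla^2V.$$
With $h=1+\lambda$ and $M=\Gamma+gg^T/h$, the infinite-batch update is
$$\beta\,\Sigma^+M\Sigma^++(1-\beta)\Sigma^+=\Sigma,\qquad \mu^+=\mu-\beta\Sigma^+g.\tag{2}$$
Its solution is
$$\Sigma^+=\Sigma^{1/2}f_\beta\big(\Sigma^{1/2}M\Sigma^{1/2}\big)\Sigma^{1/2},\qquad \frac1{f_\beta(t)}=\frac{1-\beta}2+\sqrt{\frac{(1-\beta)^2}4+\beta t}.\tag{3}$$
Note that $f_\beta(1)=1$ and $f_\beta'(1)=-\eta/2$. By a *fixed point* we mean a fixed point of (2). These do not depend on $\lambda$, as they are the solutions of
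$$g=0,\qquad\Gamma=\Sigma^{-1}.\tag{4}$$

**Definition 3 (Schedule).** A schedule is a sequence of learning rates $\lambda_t>0$ with $\sum_t\lambda_t=\infty$. It is $s$-small if $\sum_t\lambda_t^2\le s$.

For example, $\lambda_t=a/(t+t_0)$ is $s$-small once $t_0$ is large.

## 3 Warmup

Two univariate examples show what changes on non-Gaussian targets. In the first, a large learning rate causes an instability that a smaller one removes. The second isolates the effect that we later use against all learning rates.

### 3.1 Large Learning Rates on Monomial Potentials

Take $V(x)=x^m$ with $m\ge2$ even, and start from $\mu_0=0$. The mean stays at zero, so only the variance evolves.

**Proposition 4 (Monomial Potentials).** The variance has a unique fixed point. If $m\le4$, infinite-batch BaM converges to it for every constant $\lambda$. If $m>4$, it is attracting for $\lambda<2/(m-4)$ and repelling for $\lambda>2/(m-4)$.

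*Proof.* By homogeneity, $\Sigma\Gamma=(\Sigma/\Sigma_*)^m$ for some $\Sigma_*>0$. Put $\ell=\log(\Sigma/\Sigma_*)$. Then (3) reads $\ell^+=\ell+\log f_\beta(t)$ with $t=e^{m\ell}$, and
$$\frac{d\ell^+}{d\ell}=1-\frac{m\beta tf_\beta(t)}{2\beta tf_\beta(t)+1-\beta}\in\Big(1-\frac m2,\,1\Big).$$
For $m\le4$ the map is a contraction on every compact interval centered at zero. At zero its slope is $1-m\lambda/(1+2\lambda)$, which crosses $-1$ when $\lambda(m-4)=2$. ∎

### 3.2 A Ripple That Gaussian Averages Do Not See

Take $V(x)=x^2/2-a\omega^{-2}\cos\omega x$ with $|a|<1$ and $\omega$ large. Under $\mathcal N(0,\Sigma)$, the ripple contributes an exponentially small amount to $\mathbb E_qV$. However,
$$\Gamma=\Sigma+\frac{a^2}{2\omega^2}+\text{exponentially small terms}.$$
By (4), the ripple lowers the variance selected by BaM, although the KL objective barely registers it. In Sec. 6.2 we let the variances of one group of coordinates control the ripple amplitude in another. The resulting influence runs in one direction, so the interaction between groups need not be symmetric.

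## 4 Convergence for Small Condition Numbers

Our first result shows that global convergence holds on a dimension-free neighborhood of the Gaussian targets.

**Theorem 5 (Global Convergence).** There are universal constants $\kappa_0>1$ and $c_0>0$ with the following property. For every target of condition number at most $\kappa_0$, in any dimension, BaM has exactly one fixed point $\theta_*$. Moreover, for every $\theta_0\in\Theta$:

1. If $B=\infty$ and $\lambda_t=\lambda$ is any positive constant, then $|\theta_t-\theta_*|=O(e^{-c_0\beta t})$.
2. For every $B\in\{1,2,\dots,\infty\}$ and $\alpha\in(0,1)$ there is $s>0$ such that, under any $s$-small schedule, $\theta_t\to\theta_*$ with probability at least $1-\alpha$.

The exponent in part 1 does not depend on the dimension. The prefactor may depend on the target, $\theta_0$ and $\lambda$. The value of $s$ may also depend on the target and $\theta_0$.

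The assumption does not force the target to be close to a Gaussian in total variation. For example, it allows products of arbitrarily many copies of a slightly non-Gaussian density. The derivation is given in Sec. 6.1.

## 5 Oscillations for Large Condition Numbers

In Prop. 4, stability is restored by lowering the learning rate. We now show that this remedy fails in higher dimensions.

Split $d=Kn$ coordinates into $K$ blocks of size $n$. For a small $\varepsilon>0$, write $\Sigma=I-\varepsilon Y$, and let $y_k$ be the average diagonal entry of $Y$ in block $k$. Consider the following neighborhood of the standard Gaussian:
$$\mathcal B=\{\theta:\ |\mu|\le\varepsilon,\ \|Y\|\le2\}.$$
Let $\varphi(t)=1/(1+e^{-t})$. Given weights $W\in\mathbb R^{K\times K}$ and biases $b\in\mathbb R^K$, let $D(y)$ be the diagonal matrix whose entries in block $k$ equal $\varphi((Wy+b)_k)$.

**Theorem 6 (Simulation of Recurrent Networks).** Fix $K,W,b$ and $\tau\in(0,1]$. For every sufficiently small $\varepsilon$ there is $\kappa$ such that, for each $n\ge\varepsilon^{-10}$, some smooth target on $\mathbb R^{Kn}$ of condition number at most $\kappa$ has the following property. For all $\theta\in\mathcal B$ and all $\lambda>0$, the infinite-batch update satisfies
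$$|\mu^+|\le(1-\beta/2)|\mu|,\qquad \|Y^+-(1-\eta)Y-\eta D(y)\|\le\eta\tau.\tag{5}$$

In particular, $\mathcal B$ is invariant, and
$$y_{t+1}=(1-\eta_t)y_t+\eta_t\big(\varphi(Wy_t+b)+e_t\big),\qquad |e_t|_\infty\le\tau.\tag{6}$$
This is a leaky recurrent network with arbitrary weights. The error in each step is proportional to the step length, which allows us to treat all schedules together.

**Theorem 7 (Oscillation Under Every Schedule).** There are universal constants $\kappa_1,c_1,d_1>0$ with the following property. In every even dimension $d\ge d_1$ there are a smooth target of condition number at most $\kappa_1$ and a neighborhood of $(0,I)$ such that, for every $\theta_0$ in this neighborhood:

1. If $B=\infty$, then under every schedule
$$\sup_{t>T}\mathrm{KL}(q_t\|q_T)\ge c_1d\qquad\text{for all }T.\tag{7}$$
2. For every finite $B$ and $\alpha\in(0,1)$ there is $s>0$ such that, under any $s$-small schedule, (7) holds with probability at least $1-\alpha$.

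Thus the failure occurs from the standard initialization and survives perturbations of it. The limit of BaM, when it exists, can also depend on the initialization.

**Corollary 8 (Many Fixed Points).** There are universal constants $\kappa_2$ and $n$ such that, for every $m\ge1$, some target on $\mathbb R^{mn}$ of condition number at most $\kappa_2$ has at least $2^m$ fixed points.

## 6 Derivations

We derive the first part of Thm. 5 in Sec. 6.1 and Thm. 6 in Sec. 6.2. Appendix VI deduces the first part of Thm. 7 and Cor. 8. Appendix VII proves both statements about small schedules and finite batches.

### 6.1 A Lyapunov Function for Batch and Match

By affine equivariance, we may assume $\|\nabla^2V-I\|\le\delta$, where $\delta=(\kappa-1)/(\kappa+1)$. We take $\delta\le1/24$ and reduce it further below. Here and in Apps. II–IV, $C$ denotes universal constants. We allow $\beta\in(0,1)$ and $h\ge1$ in (2) to be unrelated, which will be useful for finite batches.

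**Lemma 9 (Precision Bound).** The update (2) satisfies $(\Sigma^+)^{-1}\succeq(1-\eta)\Sigma^{-1}+\eta H$.

Since $H\succeq(1-\delta)I$, the set $\Theta_0=\{\theta:\|\Sigma\|\le5/4\}$ is invariant. It contains every fixed point, and each orbit with constant $\beta$ enters it in finite time. On this set we compare BaM with the Gaussian case through the remainder $R=\Gamma-\Sigma$.

**Lemma 10 (Perturbation Bounds).** For $\theta,\theta'\in\Theta_0$,
$$\|R\|\le3\delta,\qquad |(g-\mu)-(g'-\mu')|\le\delta\,\mathcal W_2(q,q'),\qquad \|R-R'\|_F\le5\delta\,\mathcal W_2(q,q').$$

Both lemmas are proved in App. II.

**The fixed point.** For a symmetric matrix $A$, define
$$k_A(\Sigma)=\operatorname{tr}(A\Sigma)+\tfrac12\operatorname{tr}\Sigma^2-\log\det\Sigma,\qquad m(A)=\min_{\Sigma\succ0}k_A(\Sigma).$$
The minimizer $S(A)=\frac12(\sqrt{A^2+4I}-A)$ solves $S^{-1}-S=A$. Since $k_A$ is $1$-strongly convex, $\nabla m=S$ is $1$-Lipschitz in the Frobenius norm.

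By (4), the fixed points of BaM are those of the map $\Pi(\theta)=(\mu-g,S(R))$ on $\Theta_0$. This map takes values in the closed set $\Theta_1=\{\frac78I\preceq\Sigma\preceq\frac98I\}$. Lemma 10 and fact (F3) of App. I give $|\Pi\theta-\Pi\theta'|\le6\delta|\theta-\theta'|$ for $\theta\in\Theta_0$ and $\theta'\in\Theta_1$. Banach's theorem then yields a unique fixed point $\theta_*\in\Theta_1$, and
$$|\theta-\theta_*|\le2|\theta-\Pi\theta|\le2\big(|g|+\|\Sigma-S(R)\|_F\big)\qquad(\theta\in\Theta_0).\tag{8}$$

**Two energies.** Put
$$\gamma=g/\sqrt h,\qquad \nu=\frac{|\gamma|}{1+|\gamma|^2},\qquad A=R+\gamma\gamma^T,$$
so that $M=\Sigma+A$. Let $\sigma$ be the smallest eigenvalue of $\Sigma$. We use one energy for the mean and one for the covariance:
$$\Psi=\gamma^T\Sigma\gamma+\log_+\frac1{2\sigma}+80\log(1+|\gamma|^2),\qquad G=k_A(\Sigma)-m(A).$$
Both are nonnegative, and $G\ge\frac12\|\Sigma-S(A)\|_F^2$. A single step is described by
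$$v=\Sigma^+\gamma,\qquad \xi=\gamma^+-\gamma+\beta v,\qquad X=(\Sigma^+)^{-1/2}(\Sigma^+-\Sigma)(\Sigma^+)^{-1/2},\qquad w=\|X\|_F.$$
When $\delta=0$, both $\xi$ and $R$ vanish.

**Lemma 11 (Dissipation).** For $\theta\in\Theta_0$,
$$\Psi^+-\Psi\le-\frac\beta4(|v|^2+\nu^2)+\frac C\beta|\xi|^2,\tag{9}$$
$$G^+-G\le-\frac{w^2}{8\beta}+C\beta(|v|^2+\nu^2)+\frac C\beta\big(|\xi|^2+\|R^+-R\|_F^2\big),\tag{10}$$
$$\|\Sigma-S(A)\|_F\le20w/\beta.\tag{11}$$

The proof is in Apps. III and IV. The lemma requires no upper bound on $|g|$ and no lower bound on $\Sigma$.

**Closing the loop.** The matrix $(\Sigma^+)^{1/2}(I-X)^{1/2}$ is a factor of $\Sigma$. Couple $q$ and $q^+$ through this factor and $(\Sigma^+)^{1/2}$. Since $|1-\sqrt{1-t}|\le|t|$ for $t\le1$,
$$\mathcal W_2^2(q,q^+)\le h\beta^2|v|^2+\tfrac54w^2.$$
Also, $\sqrt h\,\xi=(g^+-\mu^+)-(g-\mu)$. Lemma 10 therefore gives
$$h|\xi|^2+\|R^+-R\|_F^2\le C\delta^2\big(h\beta^2|v|^2+w^2\big).$$

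Let $\mathcal L=C_1h\Psi+G$. For a large enough universal $C_1$, inequalities (9) and (10) imply
$$\mathcal L^+-\mathcal L\le-2h\beta(|v|^2+\nu^2)-\frac{w^2}{8\beta}+C\delta^2\Big(h\beta|v|^2+\frac{w^2}\beta\Big).$$
We choose $\kappa_0$ so that $C\delta^2\le1/16$ in this inequality. Using (11), we obtain
$$\mathcal L^+-\mathcal L\le-\beta\mathcal D,\qquad \mathcal D=h\nu^2+\frac{\|\Sigma-S(A)\|_F^2}{6400}.\tag{12}$$

The functions $\mathcal L$ and $\mathcal D$ are continuous on $\Theta_0$ and vanish exactly at $\theta_*$. By (8) and the Lipschitz property of $S$,
$$|\theta-\theta_*|\le2\big(|g|+|\gamma|^2+\sqrt{2G}\big).\tag{13}$$
A bound on $\mathcal L$ bounds the right-hand side and keeps $\sigma$ away from zero. Hence the sublevel sets of $\mathcal L$ in $\Theta_0$ are compact. Summing (12) gives $\mathcal D(\theta_t)\to0$, and therefore $\theta_t\to\theta_*$.

For large $t$ we have $|\gamma|\le1$ and $\Sigma,S(A)\succeq I/2$. In this region $\Psi\le C\nu^2$ and $G\le C\|\Sigma-S(A)\|_F^2$, so $\mathcal L\le C\mathcal D$. Thus $\mathcal L^+\le(1-\beta/C)\mathcal L$. In the same region (13) gives $|\theta-\theta_*|^2\le C\mathcal L$. This proves the first part of Thm. 5.

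### 6.2 Embedding a Network in a Log-Concave Target

Here and in App. V, the constants in $O(\cdot)$ depend only on $K,W,b$. Matrix errors are measured in the operator norm.

Write $x_{k,i}$ for coordinate $i$ of block $k$. Let $\omega=1/(4\sqrt\varepsilon)$ and $r(t)=2(\sqrt e\cos t-1)$. Let $\Phi$ be an antiderivative of $\sqrt\varphi$, so that $0<\Phi'<1$ and $0<\Phi''<1$. Define
$$u_k(x)=b_k+\frac1n\sum_{i=1}^n\Big[\frac1\varepsilon\sum_{l=1}^KW_{kl}\,r(x_{l,i})-\frac{16}{\varepsilon^2}\cos(\omega x_{k,i})\Big],$$
$$V(x)=\frac{|x|^2}2+\frac{n\varepsilon^3}2\sum_{k=1}^K\Phi(u_k(x)).\tag{14}$$
The low-frequency terms in $u_k$ read the variances. The high-frequency term is the ripple of Sec. 3.2.

Set $\vartheta_k=\Phi'(u_k)$ and $\psi_k=\frac12n\varepsilon^3\nabla u_k$. Explicitly,
$$(\psi_k)_{l,i}=\mathbf 1\{l=k\}\,2\sqrt\varepsilon\sin(\omega x_{l,i})+\tfrac12\varepsilon^2W_{kl}\,r'(x_{l,i}).\tag{15}$$
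For small $\varepsilon$, the map $\psi_k$ is odd and $1$-Lipschitz, and $|\psi_k|^2=O(n)$. We have $\nabla V=x+\sum_k\vartheta_k\psi_k$ and
$$\nabla^2V=I+\sum_k\vartheta_k\nabla\psi_k+\frac2{n\varepsilon^3}\sum_k\Phi''(u_k)\psi_k\psi_k^T.\tag{16}$$
The second term is diagonal, with entries $\frac12\vartheta_k\cos(\omega x_{k,i})+O(\varepsilon^2)$. The third is positive semidefinite with norm $O(\varepsilon^{-3})$. Hence $\frac14I\preceq\nabla^2V\preceq O(\varepsilon^{-3})I$, and the condition number is bounded independently of $n$.

**Lemma 12 (Moments of the Score).** If $\varepsilon$ is small and $n\ge\varepsilon^{-10}$, then uniformly on $\mathcal B$,
$$\Gamma=\Sigma+2\varepsilon D(y)+O(\varepsilon^2),\qquad |g-\mu|=O(\varepsilon^2|\mu|).$$

The proof is in App. V. Since $|\mu|\le\varepsilon$, the lemma gives
$$\Sigma^{1/2}M\Sigma^{1/2}=I+2\varepsilon(D(y)-Y)+O(\varepsilon^2).$$
On $[1/2,2]$ we have $|f_\beta''|=O(\beta)$, because the quantity under the square root in (3) is at least $1/4$ there. Applying Taylor's theorem to each eigenvalue in (3), we get
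$$\Sigma^+=\Sigma-\eta\varepsilon(D(y)-Y)+O(\beta\varepsilon^2).$$
Therefore
$$Y^+=(1-\eta)Y+\eta D(y)+O(\beta\varepsilon),\qquad \mu^+=(1-\beta)\mu+O(\beta\varepsilon|\mu|).$$
These estimates are uniform in $\lambda$, and $\beta\le\eta$. Taking $\varepsilon$ small proves Thm. 6.

## 7 Related Work

**Score-based variational inference.** The closest work is Cai et al. (2024), which introduced BaM and proved its convergence for Gaussian targets and infinite batches. Theorem 5 contains that case, though without their explicit non-asymptotic bounds. Gaussian score matching (Modi et al., 2023) with one sample is the limit $\lambda\to\infty$ of (1) with $B=1$. Modi et al. (2024) developed a low-rank version of BaM, and Kim (2026) proposed a score-based method for large Bayesian networks. We are not aware of a previous convergence theorem or counterexample for BaM on non-Gaussian targets.

**Gaussian approximation in KL.** Challis and Barber (2013) showed that the KL objective is convex in the mean and a Cholesky factor for log-concave models. Rates are known for Bures–Wasserstein methods (Lambert et al., 2022; Diao et al., 2023) and for stochastic gradient methods (Domke et al., 2023). The right-hand side of Lemma 9 is the precision update of natural-gradient inference (Khan and Rue, 2023). All of these methods follow the gradient of a fixed objective in some geometry. Theorem 6 shows that the dynamics of BaM can be rotational even at vanishing learning rates.

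**Techniques.** Combining two dissipation inequalities under weak coupling is the small-gain method of control theory (Zames, 1966; Willems, 1972). The network (6) is a discretized graded-response network (Hopfield, 1984), with asymmetric weights allowed. Embedding general dynamics in a seemingly well-behaved class is in the spirit of Smale (1976). Our passage to finite batches uses standard tools of stochastic approximation (Robbins and Siegmund, 1971).

## 8 Conclusion, Limitations, and Future Directions

The largest condition number that guarantees convergence of BaM in all dimensions lies strictly between one and infinity. For small condition numbers, the fixed point is unique and attracts every infinite-batch orbit at every constant learning rate. For large ones, strong log-concavity and smoothness guarantee neither uniqueness nor convergence, and no schedule restores convergence of the infinite-batch iteration.

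**Limitations and future directions.** We have not determined the threshold. Our proofs give a value of $\kappa_0$ close to one and large values of $\kappa_1$ and $d_1$. The oscillation in Thm. 7 is small in each coordinate, although it is of order $d$ in KL. The finite-batch statements require small schedules and hold with high probability. Almost sure convergence under every square-summable schedule remains open. It would also be useful to know whether structured targets, such as generalized linear models, admit convergence at large condition numbers.

# Appendix

## I Notation and Standard Facts

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm, with inner product $\langle\cdot,\cdot\rangle$. For parameters, $|\theta|^2=|\mu|^2+\|\Sigma\|_F^2$. The quadratic Wasserstein distance is $\mathcal W_2$, and $\log_+=\max(\log,0)$. We use the following standard facts, where $x\sim\mathcal N(\mu,\Sigma)$.

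**(F1)** For a Lipschitz map $\psi$, Stein's identity gives $\mathrm{Cov}(\psi(x),x)=\mathbb E[\nabla\psi(x)]\Sigma$.

**(F2)** For a scalar $L$-Lipschitz function $f$, we have $\operatorname{Var}f(x)\le L^2\|\Sigma\|$ and $\|f(x)-\mathbb Ef(x)\|_{L^4}\le CL\|\Sigma\|^{1/2}$. These follow from the Gaussian Poincaré and concentration inequalities.

**(F3)** The matrix square root is operator monotone (Bhatia, 1997), and
$$\mathcal W_2^2(q,q')\le|\mu-\mu'|^2+\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F^2\le|\mu-\mu'|^2+\frac{\|\Sigma-\Sigma'\|_F^2}{\lambda_{\min}(\Sigma')}.$$

**(F4)** The entrywise product satisfies Schur's inequality $\|A\circ A'\|\le\|A\|\|A'\|$.

## II Proofs of Lemmas 9 and 10

**Lemma 9.** By (F1), $\mathrm{Cov}(\nabla V(x),x)=H\Sigma$. Taking a Schur complement in the joint covariance of $x$ and $\nabla V(x)$ gives $M\succeq\Gamma\succeq H\Sigma H$. Let $\tilde H=\Sigma^{1/2}H\Sigma^{1/2}$. By (3) and operator monotonicity,
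$$\Sigma^{1/2}(\Sigma^+)^{-1}\Sigma^{1/2}\succeq\frac{1-\beta}2I+\Big(\frac{(1-\beta)^2}4I+\beta\tilde H^2\Big)^{1/2}.$$
The right-hand side is a convex scalar function applied to $\tilde H$. At $1$ this function has value $1$ and slope $\eta$. Hence the right-hand side is at least $(1-\eta)I+\eta\tilde H$. Conjugating by $\Sigma^{-1/2}$ proves the lemma. ∎

**Lemma 10.** The map $\zeta(x)=\nabla V(x)-x$ is $\delta$-Lipschitz. Let $(x,x')$ be an optimal coupling of $q,q'$, and write $\zeta=\zeta(x)$ and $\zeta'=\zeta(x')$. Since $g-\mu=\mathbb E\zeta$, the second bound is immediate.

By (F2), $\|\mathrm{Cov}\,\zeta\|\le\frac54\delta^2$, and the same holds for $\zeta'$. Since
$$R=\mathrm{Cov}(x,\zeta)+\mathrm{Cov}(\zeta,x)+\mathrm{Cov}(\zeta,\zeta),$$
Cauchy–Schwarz gives $\|R\|\le\frac54(2\delta+\delta^2)\le3\delta$.

For random vectors $a,a'$, applying Cauchy–Schwarz to each column gives
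$$\|\mathrm{Cov}(a,a')\|_F\le\|\mathrm{Cov}\,a\|^{1/2}(\mathbb E|a'|^2)^{1/2}.$$
Write $\mathrm{Cov}(x,\zeta)-\mathrm{Cov}(x',\zeta')=\mathrm{Cov}(x-x',\zeta)+\mathrm{Cov}(x',\zeta-\zeta')$, and split the other two terms of $R-R'$ in the same way. In each resulting term, take the difference as $a'$. This yields
$$\|R-R'\|_F\le\sqrt{5/4}\,(4\delta+2\delta^2)\,\mathcal W_2(q,q')\le5\delta\,\mathcal W_2(q,q').\qquad∎$$

## III Dissipation of the Mean Energy

We prove (9). We use $\|\Sigma^+\|\le5/4$ and $\|\Gamma\|\le3/2$, which follow from Lemmas 9 and 10. Put
$$\rho=\gamma^T\Sigma^+\gamma,\qquad \bar\rho=\frac\rho{1+|\gamma|^2},\qquad \ell=\log_+\frac1{2\sigma}.$$
Then $|v|^2\le\frac54\rho$ and $\nu\le\frac12$. Also,
$$|\gamma^+-\gamma|^2=|\xi-\beta v|^2\le\tfrac65\beta^2|v|^2+6|\xi|^2.$$

Evaluating the quadratic forms in (2) at $\gamma$ gives $\gamma^T\Sigma\gamma=\beta(v^T\Gamma v+\rho^2)+(1-\beta)\rho$. Thus
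$$\rho-\gamma^T\Sigma\gamma\le\beta\rho(1-\rho).\tag{17}$$
Expanding $\gamma^+=\gamma-\beta v+\xi$ gives
$$\begin{aligned}(\gamma^+)^T\Sigma^+\gamma^+-\rho&\le-2\beta|v|^2+2|v||\xi|+\tfrac32\beta|v|^2+\tfrac{15}2|\xi|^2\\&\le-\tfrac14\beta|v|^2+12|\xi|^2/\beta.\end{aligned}\tag{18}$$
By concavity of the logarithm,
$$\begin{aligned}\log\frac{1+|\gamma^+|^2}{1+|\gamma|^2}&\le\frac{-2\beta\rho+2|\gamma||\xi|+\frac32\beta\rho+6|\xi|^2}{1+|\gamma|^2}\\&\le-\tfrac12\beta\bar\rho+2\nu|\xi|+6|\xi|^2.\end{aligned}\tag{19}$$

We claim that
$$\beta\rho(1-\rho)+\ell^+-\ell\le\beta\big(40\bar\rho-\tfrac12\nu^2\big).\tag{20}$$

First suppose $\sigma^+>1/2$. Then $\ell^+=0$ and $|\gamma|^2\le2\rho$, so $\nu^2\le2\bar\rho$. Moreover $\rho(1-\rho)\le3\bar\rho$, because $\rho<1$ implies $|\gamma|^2<2$. This proves (20) in this case.

Now suppose $\sigma^+\le1/2$, and let $u$ be a unit eigenvector of $\Sigma^+$ for $\sigma^+$. Since $\sigma^+(u^T\gamma)^2\le\rho$, evaluating (2) at $u$ gives
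$$\sigma\le u^T\Sigma u\le\sigma^+\big(1-\beta+\beta\rho+\tfrac32\beta\sigma^+\big).$$
We have $\ell^+-\ell\le\log(\sigma/\sigma^+)\le\sigma/\sigma^+-1$. Hence the left-hand side of (20) is at most $\beta(\frac32\sigma^+-(1-\rho)^2)$.

- If $\rho<1/16$, this is at most $-\beta/8\le-\beta\nu^2/2$.
- If $\rho\ge1/16$, then $|\gamma|^2\ge1/20$. Hence $\sigma^+\le\rho/|\gamma|^2\le21\bar\rho$ and $\nu^2\le16\bar\rho$, so $\frac32\sigma^++\frac12\nu^2\le40\bar\rho$.

This proves (20). Adding (17), (18), (20) and $80$ times (19), we obtain
$$\Psi^+-\Psi\le-\tfrac14\beta|v|^2-\tfrac12\beta\nu^2+160\nu|\xi|+C|\xi|^2/\beta.$$
Young's inequality now gives (9). ∎

## IV Dissipation of the Covariance Energy

We first record two properties of the reference covariance.

**Lemma 13.** Let $A=R+\gamma\gamma^T$, where $\|R\|\le1/8$ and $\gamma$ is arbitrary, and put $S=S(A)$. Then $|S\gamma|\le4|\gamma|/(1+|\gamma|^2)$. Moreover, for every $\Sigma\succ0$,
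$$\|\Sigma-S\|_F\le6\,\|\Sigma^{1/2}\nabla k_A(\Sigma)\Sigma^{1/2}\|_F.$$

*Proof.* Since $A\succeq-I/8$, we have $0\prec S\preceq\frac54I$. The identity $S^{-1}=S+R+\gamma\gamma^T$ gives
$$|\gamma|^2S\gamma=\gamma-S(S+R)\gamma,$$
which has norm at most $\frac{11}4|\gamma|$. Adding $|S\gamma|\le\frac54|\gamma|$ proves the first claim.

For the second claim, set $N=\Sigma^{1/2}S^{-1}\Sigma^{1/2}-I$ and $Z=S^{-1/2}\Sigma S^{-1/2}-I$. These matrices have the same eigenvalues $z_i>-1$. The matrix in the claimed bound is
$$Q=\Sigma^{1/2}\nabla k_A(\Sigma)\Sigma^{1/2}=N+\Sigma^{1/2}(\Sigma-S)\Sigma^{1/2}.$$
We have $\Sigma-S=S^{1/2}ZS^{1/2}$ and $\Sigma^{1/2}N\Sigma^{1/2}=S^{1/2}(Z+Z^2)S^{1/2}$. In an orthonormal eigenbasis of $Z$, therefore,
$$\langle N,Q\rangle=\|Z\|_F^2+\sum_{i,j}z_iz_j\Big(1+\frac{z_i+z_j}2\Big)S_{ij}^2.$$

Only pairs of opposite signs contribute negative terms. If $-1<z_i<0<z_j$, the terms $(i,j)$ and $(j,i)$ together are at least $-(z_i^2+2z_j^2)S_{ij}^2$. Since $\|S-\frac58I\|\le\frac58$, each row satisfies $\sum_{j\ne i}S_{ij}^2\le\frac{25}{64}$. Thus
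$$\langle N,Q\rangle\ge\tfrac7{32}\|Z\|_F^2.$$
As $\|N\|_F=\|Z\|_F$, we get $\|Z\|_F\le\frac{32}7\|Q\|_F$. Finally, $\|\Sigma-S\|_F\le\frac54\|Z\|_F\le6\|Q\|_F$. ∎

**Proof of (10) and (11).** Let $\Delta=\Sigma^+-\Sigma$, so that $\|\Delta\|_F\le\frac54w$. Multiply (2) on both sides by $(\Sigma^+)^{-1}$ and use $M=\Sigma+A$. This gives
$$\nabla k_A(\Sigma^+)=\Delta-\beta^{-1}(\Sigma^+)^{-1}\Delta(\Sigma^+)^{-1}.\tag{21}$$
Lemma 13, applied at $\Sigma^+$, yields
$$\|\Sigma^+-S(A)\|_F\le6\big(\tfrac{25}{16}+\beta^{-1}\big)w\le18w/\beta.$$
Together with the bound on $\Delta$, this proves (11).

To prove (10), we update the three arguments $\Sigma,R,\gamma$ of $G$ in turn.

*Updating $\Sigma$.* Strong convexity and (21) give
$$k_A(\Sigma)-k_A(\Sigma^+)\ge\frac{w^2}\beta-\frac12\|\Delta\|_F^2\ge\frac{7w^2}{32\beta}.$$

*Updating $R$.* The function $A'\mapsto k_{A'}(\Sigma^+)-m(A')$ has the $1$-Lipschitz gradient $\Sigma^+-S(A')$. Its increase is therefore at most
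$$\frac{18w}\beta\|R^+-R\|_F+\frac12\|R^+-R\|_F^2\le\frac{3w^2}{32\beta}+\frac C\beta\|R^+-R\|_F^2.$$

*Updating $\gamma$.* By (18), the term $\gamma^T\Sigma^+\gamma$ increases by at most $12|\xi|^2/\beta$. By Lemma 13, the gradient of $\gamma'\mapsto m(R^++\gamma'\gamma'^T)$ has norm at most $8|\gamma'|/(1+|\gamma'|^2)$. On the segment from $\gamma$ to $\gamma^+$ this is at most $8(\nu+|\gamma^+-\gamma|)$. Since $|\gamma^+-\gamma|\le\beta|v|+|\xi|$, this update increases $G$ by at most
$$C\beta(|v|^2+\nu^2)+C|\xi|^2/\beta.$$

Adding the three contributions proves (10). ∎

## V Proof of Lemma 12

Let $x\sim\mathcal N(\mu,\Sigma)$ with $\theta\in\mathcal B$. We index single coordinates by $i$ and $j$. The numbers $a_j=e^{-\omega^2\Sigma_{jj}/2}\le e^{-1/(64\varepsilon)}$ are smaller than any power of $\varepsilon$, and $|\mathbb E\cos\omega x_j|\le a_j$.

**The amplitudes.** We have
$$\mathbb E\,r(x_j)=2\big(e^{\varepsilon Y_{jj}/2}\cos\mu_j-1\big)=\varepsilon Y_{jj}+O(\varepsilon^2).$$
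Hence $\mathbb Eu_k=(Wy+b)_k+O(\varepsilon)$. Put $\bar\vartheta_k=\Phi'(\mathbb Eu_k)$, and let $\Lambda$ be the diagonal matrix with entries $\bar\vartheta_k$ in block $k$. Then $\Lambda^2=D(y)+O(\varepsilon)$.

The function $u_k$ has Lipschitz constant $O(\varepsilon^{-3}n^{-1/2})=O(\varepsilon^2)$. The map $\psi_k$ is odd and $1$-Lipschitz, so $|\mathbb E\psi_k|\le|\mu|$. By (F2), for every unit vector $u$,
$$\|\vartheta_k-\bar\vartheta_k\|_{L^4}=O(\varepsilon^2),\qquad \|u^T\psi_k\|_{L^4}=O(1).\tag{22}$$

**The covariance of the score.** By (15), with functions applied coordinatewise,
$$\nabla V=x+2\sqrt\varepsilon\,\Lambda\sin(\omega x)+\sum_k(\vartheta_k-\bar\vartheta_k)\psi_k+\psi_0,$$
where $\psi_0$ is $O(\varepsilon^2)$-Lipschitz. By (22) and (F2), the last two terms have standard deviation $O(\varepsilon^2)$ in every direction. The first two have standard deviation $O(1)$. Therefore
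$$\Gamma=\mathrm{Cov}\big(x+2\sqrt\varepsilon\,\Lambda\sin(\omega x)\big)+O(\varepsilon^2).\tag{23}$$

By (F1), $\mathrm{Cov}(\sin\omega x,x)$ has norm at most $2\omega\max_ja_j$. Write $c_j=\cos\omega\mu_j$ and $s_j=\sin\omega\mu_j$. The Gaussian characteristic function gives
$$\mathrm{Cov}(\sin\omega x_i,\sin\omega x_j)=a_ia_j\big[c_ic_j\sinh(\omega^2\Sigma_{ij})+s_is_j(\cosh(\omega^2\Sigma_{ij})-1)\big].$$
The diagonal entries are $\frac12+O(a_j^2)$.

The off-diagonal part of $\omega^2\Sigma$ has norm at most $2\omega^2\varepsilon\|Y\|\le1/4$. Expanding the hyperbolic functions and applying (F4) shows that the off-diagonal part of $\mathrm{Cov}(\sin\omega x)$ has norm at most $(e^{1/4}-1)\max_ja_j^2$. Substituting into (23), we get
$$\Gamma=\Sigma+2\varepsilon\Lambda^2+O(\varepsilon^2)=\Sigma+2\varepsilon D(y)+O(\varepsilon^2).$$

**The mean of the score.** Take expectations in (16). By (22), the second term has expectation $O(\varepsilon^2)$, and the third has expectation $O(n^{-1}\varepsilon^{-3})$. Thus $H=I+O(\varepsilon^2)$ throughout $\mathcal B$. Since $V$ is even, $g(0,\Sigma)=0$. Integrating $\partial_\mu g=H$ along the segment from $0$ to $\mu$ gives $|g-\mu|=O(\varepsilon^2|\mu|)$. ∎

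## VI Oscillations and Multiple Fixed Points

**First part of Thm. 7.** Apply Thm. 6 with $K=2$, $\tau=1/400$ and
$$Wy+b=40\,\Omega(2y-\mathbf 1),\qquad \Omega=\begin{pmatrix}1&-2\\2&1\end{pmatrix}.$$
This fixes universal values of $\varepsilon\le1/8$ and $\kappa$. For use in App. VII, we consider any sequence in $\mathcal B$ that satisfies the covariance inequality in (5) with $2\tau$ in place of $\tau$. With $z=2y-\mathbf 1$, equation (6) becomes
$$z_{t+1}=z_t+\eta_t\big(J(z_t)-z_t+e_t\big),\qquad J(z)=\tanh(20\,\Omega z),\qquad |e_t|_\infty\le0.01.$$

*An invariant region.* Write $a=\Omega z$ and define the convex function
$$N(z)=\tfrac1{20}\big(\log\cosh20a_1+\log\cosh20a_2\big).$$
It satisfies $|a|_1-0.07\le N\le|a|_1$ and $\nabla N=\Omega^TJ$. If $N\ge1/2$, then some $|a_k|\ge1/4$, so $|J_k|\ge\tanh5\ge0.99$. Using convexity and $J^T\Omega J=|J|^2$, we obtain
$$\begin{aligned}N^+&\ge N+\eta\big(|J|^2-J^Ta+J^T\Omega e\big)\\&\ge(1-\eta)N+\eta(0.98-0.07-0.06)\ge\tfrac12.\end{aligned}$$
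Thus $N\ge1/2$ is preserved for every learning rate. At $\theta=(0,I)$ we have $a=(1,-3)$ and $N>3$, so this region contains a neighborhood of $(0,I)$.

*A lower bound on the drift.* We claim that $|J(z)-z|_\infty>0.1$ whenever $N(z)\ge1/2$. Otherwise $|a-\Omega J|_\infty\le0.3$. Both $\Omega$ and $J$ commute with quarter turns, so we may assume $a_2\ge1/4$ and $J_2\ge0.99$. Then $a_1\le1-1.98+0.3=-0.68$, which gives $J_1\le-0.99$. In turn, $a_2\le-1.98+1+0.3<0$, a contradiction.

*Persistent motion.* The map $z\mapsto J(z)-z$ is $61$-Lipschitz in $|\cdot|_\infty$. Suppose that $|z_t-z_T|_\infty\le10^{-3}$ for all $t>T$. Then one coordinate of $J(z_t)-z_t+e_t$ keeps its sign and has magnitude at least $0.1-0.061-0.01>0$. Since $\sum_t\eta_t=\infty$, this is impossible.

Hence for each $T$ there is $t>T$ with $|y_t-y_T|_\infty>5\cdot10^{-4}$. By Cauchy–Schwarz,
$$\|\Sigma_t-\Sigma_T\|_F\ge5\cdot10^{-4}\,\varepsilon\sqrt n.\tag{24}$$
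For covariances with spectra in $[1/2,2]$, the KL divergence between Gaussians is at least a universal multiple of their squared Frobenius distance. Since $d=2n$, this proves (7). ∎

**Corollary 8.** Apply Thm. 6 with $K=1$, $\tau=1/400$ and $Wy+b=40(2y-1)$, and fix an admissible $n$. With $z=2y-1$,
$$z^+=(1-\eta)z+\eta(\tanh20z+e),\qquad |e|\le0.01.$$
The sets $\mathcal B\cap\{z\ge1/2\}$ and $\mathcal B\cap\{z\le-1/2\}$ are disjoint, nonempty, compact, convex and invariant. By Brouwer's theorem, each contains a fixed point.

The product of $m$ copies of this target has the same bound on its condition number. Any product of solutions of (4) solves (4) for the product target. This gives $2^m$ fixed points. ∎

## VII Finite Batches

In this appendix, constants may depend on the target, the batch size and a compact set $\mathcal K\subset\Theta$. We take $s\le1$, so that $\lambda_t\le1$.

### VII.1 The Mean Dynamics

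Define the smooth vector field
$$F(\theta)=\big(-\Sigma g,\ \Sigma-\Sigma(\Gamma+gg^T)\Sigma\big).$$
Let $\theta\in\mathcal K$ and $Q=1+B^{-1}\sum_b|x_b|^2$. All moments of $Q$ are bounded on $\mathcal K$. In (1), the matrix $\Sigma^+$ is bounded above by the right-hand side. Since $\nabla V$ grows at most linearly, it follows that $\|\Sigma^+-\Sigma\|\le C\lambda Q^3$.

Substituting this back into (1) shows that $\theta^+-\theta$ equals
$$\frac\lambda B\sum_{b=1}^B\Big(x_b-\mu-\Sigma\nabla V(x_b),\ (x_b-\mu)(x_b-\mu)^T-\Sigma\nabla V(x_b)\nabla V(x_b)^T\Sigma\Big),$$
up to an error bounded by $C\lambda^2$ times a fixed power of $Q$. Consequently, uniformly on $\mathcal K$,
$$\mathbb E[\theta^+-\theta]=\lambda F(\theta)+O(\lambda^2),\qquad \mathbb E|\theta^+-\theta|^2=O(\lambda^2).\tag{25}$$
The same expansion holds for the infinite-batch update $T_\lambda$. The update (2) with $h=1$ likewise equals $\theta+\beta F(\theta)+O(\beta^2)$.

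### VII.2 Second Part of Theorem 5

We use the coordinates of Sec. 6.1. Along a solution of $\dot\theta=F(\theta)$, the precision $P=\Sigma^{-1}$ satisfies
$$\dot P=\Gamma+gg^T-P\succeq H\Sigma H-P\succeq2(H-P).$$
Thus $\Sigma$ stays bounded, $\mu$ grows at most exponentially, and $P$ stays bounded on finite intervals. Every solution therefore exists for all positive times, and it eventually remains in $\Theta_0$.

The function $\mathcal L$ with $h=1$ is locally Lipschitz. Dividing (12) by $\beta$ and letting $\beta\to0$ shows that its upper right derivative along solutions in $\Theta_0$ is at most $-\mathcal D$. Its sublevel sets in $\Theta_0$ are compact, and $\theta_*$ is an interior point of $\Theta_0$. Hence $\theta_*$ is globally asymptotically stable.

We now use the converse Lyapunov theorem of Kurzweil (1956). It states that if a smooth vector field $F$ on Euclidean space has a globally asymptotically stable equilibrium, then there is a smooth function $U\ge0$ with compact sublevel sets that vanishes only at the equilibrium and satisfies $\langle\nabla U,F\rangle<0$ elsewhere. The theorem applies on $\Theta$ through the coordinates $(\mu,\log\Sigma)$.

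Set $L=(U(\theta_0)+1)/\alpha$ and $\mathcal K=\{U\le L\}$. Let $\chi$ be smooth and nondecreasing, equal to the identity on $[0,L]$, and constant on $[2L,\infty)$. The function $\tilde U=\chi\circ U$ is constant outside a compact subset of $\Theta$. It therefore extends to all pairs of a vector and a symmetric matrix, with bounded Hessian.

Let $\mathcal T$ be the first time at which $U(\theta_t)\ge L$. For $t<\mathcal T$, Taylor's theorem and (25) give
$$\mathbb E[\tilde U(\theta_{t+1})\mid\theta_t]\le\tilde U(\theta_t)+\lambda_t\langle\nabla U,F\rangle(\theta_t)+C\lambda_t^2.$$
Thus $\tilde U(\theta_{t\wedge\mathcal T})+C\sum_{j\ge t}\lambda_j^2$ is a nonnegative supermartingale. If $Cs\le1$, the maximal inequality gives $\mathbb P(\mathcal T<\infty)\le\alpha$.

Almost surely on $\{\mathcal T=\infty\}$, the sequence $U(\theta_t)$ converges and $\sum_t\lambda_t|\langle\nabla U,F\rangle(\theta_t)|<\infty$. If the limit of $U(\theta_t)$ were positive, compactness would keep $|\langle\nabla U,F\rangle(\theta_t)|$ bounded away from zero for large $t$. This contradicts $\sum_t\lambda_t=\infty$. Hence $\theta_t\to\theta_*$ on this event. ∎

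### VII.3 Second Part of Theorem 7

Use the target and the initial neighborhood of App. VI. Let $\mathcal K$ be a compact neighborhood of $\mathcal B$ on which the covariances have spectra in $[1/2,2]$. Define the accumulated sampling error
$$Z_t=\sum_{j<t}\big(\theta_{j+1}-T_{\lambda_j}(\theta_j)\big)\mathbf 1\{\theta_j\in\mathcal K\}.$$
By (25), $Z_t$ is the sum of a martingale with second moment at most $Cs$ and a drift of norm at most $Cs$. For any $\varrho>0$, Doob's inequality shows that $\sup_t|Z_t|\le\varrho$ with probability at least $1-\alpha$, once $s$ is small enough. We work on this event, with $\varrho$ so small that $\mathcal K$ contains the closed $\varrho$-neighborhood of $\mathcal B$.

Put $\tilde\theta_t=\theta_t-Z_t$. If $\tilde\theta_t\in\mathcal B$, then $\theta_t\in\mathcal K$, and
$$\tilde\theta_{t+1}=\tilde\theta_t+T_{\lambda_t}(\theta_t)-\theta_t=T_{\lambda_t}(\tilde\theta_t)+O\big(\lambda_t(\varrho+\sqrt s)\big).$$
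Since $\lambda_t\le2\beta_t\le2\eta_t$, we can choose $\varrho$ and $s$ so that the last error is at most $\min(\beta_t\varepsilon/2,\ \eta_t\tau\varepsilon)$. By (5), we then have $|\tilde\mu_{t+1}|\le\varepsilon$, and the covariance inequality holds with tolerance $2\tau$. In particular, $\tilde\theta_{t+1}\in\mathcal B$.

By induction, App. VI applies to the whole sequence $\tilde\theta_t$, which therefore satisfies (24). Taking also $\varrho\le10^{-4}\varepsilon\sqrt n$, the actual iterates satisfy (24) with $3\cdot10^{-4}$ in place of $5\cdot10^{-4}$. This proves (7), after decreasing the universal constant $c_1$. ∎
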